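\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{1_{\{#1\}}}

\title{\textbf{A short proof of the two-boundary theorem\\ for swing put options}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
We consider a finite-maturity swing put in the Black--Scholes model, with
positive interest rate, positive refracting period and compulsory exercise of
all rights. De Angelis and Kitapbayev proved that each right but the last is
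exercised on leaving the region between two continuous monotone curves, which
uniquely solve a pair of Volterra equations. We give a short proof of their
theorem for any number of rights. The early exercise premium formula is obtained
first, from difference quotients. Integrating it against powers of the price then
shows that the boundaries are positive, finite and continuous. The proof uses no
local times, no boundary value problems and no results on the American put, and
smooth fit comes out as a consequence.
\end{quote}

\noindent\textbf{MSC2010 Classification:} 60G40, 60J60, 35R35, 91G20.

\smallskip
\noindent\textbf{Key words:} swing options, optimal multiple stopping, early
exercise premium, free boundaries, Mellin transform.

\section{Introduction}

This paper gives a new proof of the description of optimal exercise for a swing
put found by De Angelis and Kitapbayev \cite{DK}. The contract has strike $K>0$,
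maturity $T$ and $n$ exercise rights. Consecutive exercises must be at least
$\delta>0$ apart, and every right must be used. Its value at time $t$ is
\begin{equation}\label{eq:V}
V^{(n)}(t,x):=\sup\EE\Big[\sum_{i=1}^n e^{-r\tau_i}(K-X^x_{\tau_i})^+\Big],
\end{equation}
where $r>0$, $X^x$ is a geometric Brownian motion with drift $r$ started at $x$,
and the supremum is over stopping times, measured from $t$, such that
\begin{equation}\label{eq:adm}
0\le\tau_n,\qquad \tau_{i+1}+\delta\le\tau_i\quad(1\le i<n),\qquad \tau_1\le T-t.
\end{equation}

Postponing one exercise shortens the period in which the later ones can be made.
The holder therefore pays for waiting, and may prefer to spend a right for
nothing when the price is high. It is shown in \cite{DK} that, with $n\ge2$ rights
left, one should wait exactly while the price lies between an increasing boundary
$b^{(n)}$ and a decreasing boundary $c^{(n)}$. These are finite, continuous and
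ordered in $n$, and they meet at $K$ at the last admissible date. They determine
$V^{(n)}$ through an early exercise premium (EEP) formula. They are also the only
continuous pair, one on each side of $K$, that solves the resulting integral
equations. We prove all of this, under the same assumptions, in
Theorem~\ref{thm:main}.

The difficulty of the problem is that the reward for an exercise contains the
value of the remaining rights, which is not explicit. In \cite{DK} the regularity
of this reward is studied through a parabolic boundary value problem. Local time
estimates give the shape of the stopping set and the terminal values of the
boundaries. Finiteness of $c^{(2)}$, continuity and smooth fit each need a further
argument. The local time-space formula of \cite{Pe1} then yields the EEP formula,
and the analysis is repeated for $n>2$.

We reverse this order. Each right is an American put with a running cost $h$, and
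for such a put two short arguments replace the regularity theory.
\begin{itemize}
\item[(a)] The discounted expected value falls by at most a constant times $\eps$
over a period of length $\eps$. Bounded convergence then gives the EEP formula,
with no knowledge of the regularity of the boundaries or of the derivatives of
the value (Proposition~\ref{prop:eep}).
\item[(b)] The value is at least the reward. Inserting this in the EEP formula
and integrating against a power of $x$ gives one inequality for each boundary.
These two inequalities give positivity, finiteness, continuity and the terminal
limits (Proposition~\ref{prop:bdry}).
\end{itemize}
The formula for one right supplies the running cost of the next, so a single
induction, started from $h=0$, covers every $n$. Argument (b) also shows that the
boundaries have modulus of continuity $O(\sqrt{\eps\ln(1/\eps)})$ up to and
including the last exercise date, which is not contained in \cite{DK}.

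Section~\ref{sec:form} reviews related work and fixes the setting.
Section~\ref{sec:one} solves the put with a running cost, and
Section~\ref{sec:gen} carries out the induction. The differentiability statements
of the theorem play no part in the rest of the proof and are checked in the
Appendix.

\section{Formulation of the problem and background material}\label{sec:form}

\subsection{Related work and sources of the method}

The reduction of a swing option to single stopping problems is due, in continuous
time, to Carmona and Touzi \cite{CT}. Contracts whose rights may expire unused
have recently been studied by Ano \cite{A1,A2}. For the put there is then a single
boundary. As we do below, Ano subtracts the value of the remaining rights, and in
\cite{A1} he derives the premium formula from a weak Duhamel formula rather than
from local time. For compulsory exercise we know of no proof other than that of
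\cite{DK}.

Several of our ingredients have earlier sources. The monotonicity and comparison
arguments for the stopping sets follow \cite{DK}. The bound in (a) is an
elementary case of the Lewy--Stampacchia inequality, or of the domination of the
compensator of a Snell envelope \cite{Ja,JN}, and the passage to the limit is the
classical method of approximate Laplacians. Christensen and Salminen \cite{CS}
avoid local time in a different way, through the Riesz representation. Mellin
transforms were applied to the American put in \cite{PaS}. Closest to (b) is the
work of Christensen and Fischer \cite{CF}, who obtain integral equations with
exponential kernels and let the exponent grow to find the behaviour of a boundary
at maturity. We use such kernels on short time intervals, and in inequalities,
where \cite{DK} uses Gaussian tail estimates and the continuity argument of
\cite{DeA}. Finally, the uniqueness proof is that of Peskir \cite{Pe0}, which
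\cite{DK} also follows. We only shorten it.

\subsection{Formulation of the problem}

Let $B$ be a Brownian motion with its completed natural filtration, let
$\sigma>0$, and put
\[
X^x_s:=x\,e^{\sigma B_s+(r-\sigma^2/2)s},\qquad g(x):=(K-x)^+,\qquad
T_n:=T-(n-1)\delta .
\]
The value \eqref{eq:V} is defined for $t\le T_n$ and $x>0$. It depends on $t$ only
through $T-t$, and we allow negative $t$. Given a starting point $(t,x)$ we write
$X_s=X^x_s$ and $Z_s:=(t+s,X_s)$. The operators
\[
Q_sF(t,x):=e^{-rs}\,\EE F(t+s,X^x_s),\qquad s\ge0,
\]
form a semigroup. The words increasing and decreasing are meant in the weak
sense. For a function $b$ of time, $\ind{x\le b}$ stands for
$(t,x)\mapsto\ind{x\le b(t)}$.

\subsection{Background material on stopping and on the semigroup}\label{sec:back}

Fix a horizon $S$. Functions in this subsection are defined on
$(-\infty,S]\times(0,\infty)$. For $G$ bounded and continuous, let
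\begin{equation}\label{eq:os}
V(t,x):=\sup_{0\le\tau\le S-t}\EE\, e^{-r\tau}G(Z_\tau),\qquad
D:=\{V=G\},\qquad C:=\{V>G\}.
\end{equation}
The reward process, frozen at time $S-t$, is pathwise jointly continuous in
$(s,t,x)$. The difference of two values of $V$ is at most the expected uniform
distance between the two reward processes. So $V$ is continuous, by bounded
convergence, and $D$ is closed. Clearly $D$ contains the line $\{t=S\}$.

The only result of optimal stopping theory that we need is the following
\cite[Theorem~2.4 and Corollary~2.9]{PS}. \emph{The first entry time $\tau^*$ of
$Z$ into $D$ is optimal, the process $e^{-rs}V(Z_s)$ is a supermartingale, and
this process stopped at $\tau^*$ is a martingale.}

Let $F$ be continuous with $F/(1+x)$ bounded, and let $f$ be bounded and Borel. We
say that $F$ \emph{has rate} $f$ if
\begin{equation}\label{eq:rate}
F(t,x)=Q_sF(t,x)+\int_0^sQ_uf(t,x)\,du\qquad\text{for all }(t,x)\text{ and }0\le s\le S-t.
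\end{equation}
By the Markov property, $e^{-rs}F(Z_s)+\int_0^se^{-ru}f(Z_u)\,du$ is then a
continuous martingale. Hence, for stopping times $\tau\le S-t$,
\begin{equation}\label{eq:dyn}
F(t,x)=\EE\Big[e^{-r\tau}F(Z_\tau)+\int_0^\tau e^{-ru}f(Z_u)\,du\Big].
\end{equation}
Property \eqref{eq:rate} is linear in $(F,f)$. We also note three immediate facts.
\begin{itemize}
\item[(F1)] The function $K-x$ has rate $rK$, because $Q_s(K-x)=Ke^{-rs}-x$.
\item[(F2)] If $F$ has rate $f$, then $Q_\delta F$ has rate $Q_\delta f$, with
horizon $S-\delta$. To see this, apply $Q_\delta$ to \eqref{eq:rate}.
\item[(F3)] If $f$ is bounded, and continuous outside finitely many graphs
$\{x=\beta(t)\}$, then $Q_uf$ is continuous for each $u>0$. This follows by bounded
convergence, since the law of $X_u$ has no atoms.
\end{itemize}

\section{Solution to the problem}

Put $R^{(1)}:=0$, $R^{(n)}:=Q_\delta V^{(n-1)}$ for $n\ge2$, and
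$G^{(n)}:=g+R^{(n)}$. We begin with the reduction of \cite{CT}, and include a proof
that accounts for the constraint \eqref{eq:adm}.

\begin{lemma}\label{lem:red}
The function $V^{(n)}$ is bounded and continuous, and it is the value of
\eqref{eq:os} with $G=G^{(n)}$ and $S=T_n$. Let $D^{(n)}$ and $C^{(n)}$ be the
corresponding sets. In \eqref{eq:V} it is optimal to take for $\tau_i$ the first
entry time of $Z$ into $D^{(i)}$ from time $\rho_i$ on, where $\rho_n:=0$ and
$\rho_i:=\tau_{i+1}+\delta$ for $i<n$.
\end{lemma}

\begin{proof}
Let $v^{(0)}:=0$, and let $v^{(i)}$ be the value of \eqref{eq:os} with reward
$g+Q_\delta v^{(i-1)}$ and horizon $T_i$. These functions are bounded and
continuous. Put $Y^i_s:=e^{-rs}v^{(i)}(Z_s)$. Under \eqref{eq:adm} we have
$\rho_i\le\tau_i\le T_i-t$, so optional sampling and the strong Markov property give
\[
\EE Y^i_{\rho_i}\ \ge\ \EE Y^i_{\tau_i}\ \ge\
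\EE e^{-r\tau_i}g(X_{\tau_i})+\EE Y^{i-1}_{\rho_{i-1}},\qquad 1\le i\le n.
\]
Both inequalities are equalities when each $\tau_i$ is the first entry time, from
$\rho_i$ on, into the stopping set of $v^{(i)}$. This choice satisfies
\eqref{eq:adm}. Summing over $i$ gives $v^{(n)}=V^{(n)}$ and the optimality claim.
\end{proof}

\subsection{Analysis of a put with a running cost}\label{sec:one}

In this section $V$, $D$ and $C$ are given by \eqref{eq:os} with $G=g+R$, under the
following hypothesis.

\begin{ass}\label{ass}
The function $R$ is bounded and continuous. It has a rate $h\ge0$ which is bounded,
continuous and increasing in $t$.
\end{ass}

For the upper boundary and for uniqueness we also need the condition
\begin{equation}\label{eq:pos}
\text{for each $t\le S$ there is $a(t)>0$ with}\quad
h(t,x)\ge rKe^{-r\delta}\,\PP\big(X^x_\delta\le a(t)\big)\quad\text{for all }x>0 .
\end{equation}
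It implies $h>0$. Set $M:=rK+\sup h$ and $U:=V-R$. By \eqref{eq:dyn},
\begin{equation}\label{eq:U}
U(t,x)=\sup_{0\le\tau\le S-t}\EE\Big[e^{-r\tau}g(X_\tau)-\int_0^\tau e^{-ru}h(Z_u)\,du\Big].
\end{equation}
Thus $g\le U\le K$ and $D=\{U=g\}$, and $\tau^*$ is optimal in \eqref{eq:U}.

\subsubsection{Shape of the stopping set}

\begin{lemma}\label{lem:shape}
There are an increasing function $b$ with values in $[0,K]$ and a decreasing
function $c$ with values in $[K,\infty]$ such that
\[
D=\{x\le b(t)\}\cup\{x\ge c(t)\},\qquad b(S)=c(S)=K,\qquad
b(t)<K<c(t)\quad(t<S).
\]
If $h\equiv0$, then $c(t)=\infty$ for $t<S$.
\end{lemma}

\begin{proof}
As $t$ increases, the horizon in \eqref{eq:U} shrinks and the cost grows. So $U$
decreases in $t$, and the closed sections $D_t:=\{x:(t,x)\in D\}$ increase.

Let $t<S$. As $s\downarrow0$, the variable $(K-X^K_s)/\sqrt s$ converges in law to
$K\sigma B_1$. By Fatou's lemma $U(t,K)\ge e^{-rs}\EE g(X^K_s)-Ms>0$ for small
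$s$. Hence $K\notin D_t$.

Now let $y\in D_t$. Since $[t,S]\times\{y\}\subset D$, the process started at
$(t,x)$ does not cross the level $y$ before $\tau^*$. If $x>y>K$, this gives
$U(t,x)\le\EE e^{-r\tau^*}g(X_{\tau^*})=0$. If $x<y<K$, it gives
$U(t,x)\le\EE e^{-r\tau^*}(K-X_{\tau^*})\le K-x$. In both cases $x\in D_t$, so $D_t$
has the stated form. Finally, if $h\equiv0$ then $U\ge Q_{S-t}\,g>0$ for $t<S$.
\end{proof}

\subsubsection{The EEP representation}

\begin{prop}\label{prop:eep}
The function $V$ has rate
\begin{equation}\label{eq:k}
k:=rK\ind{x\le b}+h1_D .
\end{equation}
Equivalently, $U$ has rate $rK\ind{x\le b}-h1_C$.
\end{prop}

\begin{proof}
For $0<\eps\le S-t$ let $k_\eps:=(V-Q_\eps V)/\eps$.

\emph{Step 1: a bound on $k_\eps$.} We have $Q_sg\ge(Ke^{-rs}-x)^+\ge g-rKs$ and
$Q_sR\ge R-s\sup h$. Therefore $V-Q_sV\le G-Q_sG\le Ms$ on $D$. Put
$\rho:=\tau^*\wedge\eps$. The supermartingale property, the martingale property
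up to $\tau^*$ and the strong Markov property give
\begin{equation}\label{eq:LS}
0\le k_\eps(t,x)=\frac1\eps\,\EE\big[e^{-r\rho}\,(V-Q_{\eps-\rho}V)(Z_\rho)\big]
\le M\,\PP(\tau^*<\eps).
\end{equation}

\emph{Step 2: $k_\eps(t,x)\to k(t,x)$ if $t<S$ and $x\ne b(t),c(t)$.} In $C$ we have
$\tau^*>0$, so the limit is $0$ by \eqref{eq:LS}. Otherwise let $A$ be the function
$K-x$ if $x<b(t)$, and the function $0$ if $x>c(t)$. By Lemma~\ref{lem:shape},
$U-A$ vanishes on $[t,S]\times I$ for some open interval $I\ni x$. It grows at most
linearly, so
\[
Q_\eps(U-A)(t,x)=O\big(\EE|X^x_\eps-x|^4\big)=O(\eps^2).
\]
In computing the limit we may therefore replace $V$ by $R+A$. This function has the
continuous rate $h+rK$ in the first case and $h$ in the second, and by
\eqref{eq:rate} the limit is that rate.

\emph{Step 3: passage to the limit.} For $s+\eps<S-t$ the semigroup property gives
\[
\int_0^sQ_uk_\eps\,du=\frac1\eps\int_0^\eps Q_uV\,du-\frac1\eps\int_s^{s+\eps}Q_uV\,du .
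\]
Let $\eps\downarrow0$. The right side tends to $V-Q_sV$. For each $u>0$ we have
$X_u\ne b(t+u),c(t+u)$ almost surely, so by Steps 1 and 2 the left side tends to
$\int_0^sQ_uk\,du$. The case $s=S-t$ follows by continuity.
\end{proof}

\subsubsection{Finiteness and continuity of the boundaries}

For Borel $F\ge0$ and real $\theta$, Tonelli's theorem and the substitution
$y=xX^1_u$ give
\begin{equation}\label{eq:mellin}
\int_0^\infty Q_uF(t,x)\,x^{\theta-1}dx
=e^{u\psi(\theta)}\int_0^\infty F(t+u,y)\,y^{\theta-1}dy,
\end{equation}
where $e^{u\psi(\theta)}=e^{-ru}\,\EE (X^1_u)^{-\theta}$, that is,
$\psi(\theta)=(\theta+1)(\sigma^2\theta/2-r)$. Fix $\theta_0\ge2$ such that
$0\le\psi(\pm\theta)\le\sigma^2\theta^2$ for all $\theta\ge\theta_0$.

\begin{prop}\label{prop:bdry}
The boundary $b$ is positive and continuous on $(-\infty,S]$. Under \eqref{eq:pos}
the boundary $c$ is finite and continuous on $(-\infty,S]$. In each case the modulus
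of continuity on any interval $[t_0,S]$ is $O(\sqrt{\eps\ln(1/\eps)})$ as
$\eps\downarrow0$.
\end{prop}

\begin{proof}
Let $t\le S$, $\eps>0$ and $\theta\ge\theta_0$. We apply \eqref{eq:rate} at time
$t-2\eps$ with $s=2\eps$.

\emph{Step 1: the lower boundary.} The function $W:=U-(K-x)$ satisfies
$0\le W\le x\ind{x>b}$. By Proposition~\ref{prop:eep} and (F1) its rate is at most
$-rK\ind{x>b}$. Hence, at time $t-2\eps$,
\[
rK\int_0^\eps Q_u\ind{x>b}\,du\le Q_{2\eps}\big(x\ind{x>b}\big).
\]
Integrate against $\theta x^{-\theta-1}dx$ using \eqref{eq:mellin}. Since $b$ is
increasing and $\frac{\theta}{\theta-1}\,b\le2K$, we obtain
\begin{equation}\label{eq:b}
r\eps\;b(t-\eps)^{-\theta}\le2\,e^{2\eps\psi(-\theta)}\,b(t)^{-\theta},
\end{equation}
where $0^{-\theta}=\infty$. Taking $t=S$ shows that $b$ is positive everywhere.

\emph{Step 2: the upper boundary.} The function $U$ satisfies
$0\le U\le K\ind{x<c}$, and its rate is at most $M\ind{x\le K}-h\ind{x<c}$. Hence,
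at time $t-2\eps$,
\[
\int_0^\eps Q_u\big(h\ind{x<c}\big)\,du\le K\,Q_{2\eps}\ind{x<c}
+M\int_0^{2\eps}Q_u\ind{x\le K}\,du .
\]
Integrate against $\theta x^{\theta-1}dx$. Since $h$ increases in time, $c$
decreases and $c\ge K$, we obtain
\begin{equation}\label{eq:c}
\eps\int_0^{c(t-\eps)}h(t-2\eps,x)\,\theta x^{\theta-1}dx
\le(K+2M\eps)\,e^{2\eps\psi(\theta)}\,c(t)^\theta .
\end{equation}
Assume \eqref{eq:pos}, take $\eps=\delta/3$, and suppose that $c(t)<\infty$ but
$c(t-\eps)=\infty$. By \eqref{eq:mellin} the left side of \eqref{eq:c} is at least
$\eps rKe^{\delta\psi(\theta)}a(t-2\eps)^\theta$. Then $e^{\delta\psi(\theta)/3}$ grows
at most exponentially in $\theta$, which is false because $\psi$ is quadratic. So
finiteness passes from $t$ to $t-\delta/3$. As $c(S)=K$, the boundary $c$ is finite
everywhere.

\emph{Step 3: continuity.} Let $t\in[t_0,S]$ and $\eps<1$. Under \eqref{eq:pos}, the
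factor $h$ in \eqref{eq:c} is at least the infimum of $h(t_0-2,\cdot)$ over
$(0,c(t_0-1)]$, which is positive. Let $q$ be $b(t)/b(t-\eps)$ or, under
\eqref{eq:pos}, $c(t-\eps)/c(t)$. Then \eqref{eq:b} and \eqref{eq:c} give
\[
1\le q^\theta\le\frac L\eps\,e^{2\sigma^2\theta^2\eps},\qquad\text{that is,}\qquad
0\le\ln q\le\frac{\ln(L/\eps)}\theta+2\sigma^2\theta\eps,
\]
with $L$ independent of $t$, $\eps$ and $\theta$. For small $\eps$ we may take
$\theta=\sqrt{\eps^{-1}\ln(1/\eps)}$. This yields
$\ln q=O(\sqrt{\eps\ln(1/\eps)})$ uniformly in $t\in[t_0,S]$.
\end{proof}

\begin{remark}
The finiteness of $c$ has the same cause as in \cite[Proposition~3.10]{DK}. The cost
of waiting looks a time $\delta$ ahead, so at high prices it outweighs what can be
gained over a shorter period. For $h\equiv0$ the order of the modulus cannot be
improved, since then $K-b(S-\eps)\sim K\sigma\sqrt{\eps\ln(1/\eps)}$
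\cite{BBRS}.
\end{remark}

\subsubsection{Uniqueness for the integral equations}

Let $S\ge0$. Call $(\beta,\gamma)$ a \emph{candidate} if
$\beta,\gamma:[0,S]\to(0,\infty)$ are continuous, $\beta\le K\le\gamma$ and
$\beta(S)=\gamma(S)=K$. No monotonicity is required. For a candidate define, on
$[0,S]\times(0,\infty)$,
\[
\tilde D:=\{x\le\beta(t)\}\cup\{x\ge\gamma(t)\},\qquad
\tilde k:=rK\ind{x\le\beta}+h1_{\tilde D},
\]
\begin{equation}\label{eq:Vt}
\tilde V(t,x):=Q_{S-t}G(t,x)+\int_0^{S-t}Q_u\tilde k(t,x)\,du,
\end{equation}
and let $\tilde C$ be the complement of $\tilde D$.

\begin{prop}\label{prop:uniq}
Under \eqref{eq:pos}, the restriction of $(b,c)$ to $[0,S]$ is the only candidate for
which $\tilde V=G$ on the graphs of $\beta$ and $\gamma$.
\end{prop}

\begin{proof}
By the preceding results $(b,c)$ is a candidate, and for it $\tilde V=V$. So it has
the stated property. Let $(\beta,\gamma)$ be any candidate with this property. The
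function $\tilde V$ is bounded, and it is continuous by (F3). It has rate $\tilde k$
for $t\ge0$, by the semigroup property, and it equals $G$ at $t=S$.

\emph{Step 1: $\tilde V=G$ on $\tilde D$, and $\tilde V\le V$.} If $x<\beta(t)$, let $A$
be the function $K-x$ and let $\tau$ be the first time at which $Z$ meets the graph
of $\beta$ or the line $\{t=S\}$. If $x>\gamma(t)$, take $A=0$ and use $\gamma$
instead. In both cases $A=g$ along the path up to $\tau$. The function
$\tilde V-R-A$ vanishes at $Z_\tau$, and its rate vanishes along the path before
$\tau$. By \eqref{eq:dyn} it vanishes at $(t,x)$. This proves the first claim. Now
apply \eqref{eq:dyn} to $\tilde V$, from any point, with $\tau$ the entry time into
$\tilde D$. We get $\tilde V=\EE e^{-r\tau}G(Z_\tau)\le V$.

\emph{Step 2: $b\le\beta$ and $\gamma\le c$.} The function $V-\tilde V$ is nonnegative
and vanishes on $D\cap\tilde D$. On $D$ its rate $k-\tilde k$ is at least
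$h1_{\tilde C}$. Suppose $c(t)<y<\gamma(t)$, and choose $\eta\in(0,S-t)$ with
$\gamma>y$ on $[t,t+\eta]$. Start at $(t,\gamma(t))\in D\cap\tilde D$, and let $\tau$ be
the minimum of $\eta$ and the hitting time of the level $c(t)$. The path stays in $D$
up to $\tau$, so \eqref{eq:dyn} gives
\[
0\ge\EE\int_0^\tau e^{-ru}(h1_{\tilde C})(Z_u)\,du .
\]
With positive probability $X$ enters $(c(t),y)$ before $\tau$, and $Z$ then spends
positive time in $\tilde C$ before $\tau$. This contradicts $h>0$. The case
$\beta(t)<b(t)$ is excluded in the same way, starting at $(t,\beta(t))$ and stopping
at the level $b(t)$.

\emph{Step 3: equality.} By Step 2, $\tilde k-k\ge h1_{\tilde D\setminus D}$. By Step 1,
\[
0\ge(\tilde V-V)(0,x)\ge\int_0^SQ_u\big(h1_{\tilde D\setminus D}\big)(0,x)\,du .
\]
Since $h>0$ and $X_u$ has a positive density, $\tilde D\setminus D$ is Lebesgue null.
The four curves are continuous, so $\beta=b$ and $\gamma=c$.
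\end{proof}

\subsection{Analysis of the swing option with any number of rights}\label{sec:gen}

Write $\cL:=\partial_t+rx\partial_x+\frac12\sigma^2x^2\partial_{xx}-r$. Let $b^{(1)}$ be the
lower boundary of Lemma~\ref{lem:shape} for $R=0$ and $S=T$, that is, the boundary of
the American put, and let $c^{(1)}:=\infty$. Given the boundaries
$b^{(1)},\dots,b^{(n)}$, define for $0\le j\le n-1$
\[
p^{(n)}_j(t,x,u):=\PP\Big(Z_{u+i\delta}\in D^{(n-i)}\text{ for }0\le i<j,\quad
X_{u+j\delta}\le b^{(n-j)}(t+u+j\delta)\Big).
\]
The next theorem contains Theorems 3.8, 3.12, 3.13, 3.18 and 3.21,
Propositions 3.10 and 3.11 and Corollary 3.19 of \cite{DK}.

\begin{theorem}\label{thm:main}
Let $r,\sigma,K,\delta>0$, $n\ge2$ and $T\ge(n-1)\delta$.
\begin{itemize}
\item[(i)] There are continuous functions $b^{(n)},c^{(n)}:[0,T_n]\to(0,\infty)$, the
first increasing and the second decreasing, such that for $t\in[0,T_n]$
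\[
(t,x)\in D^{(n)}\iff x\le b^{(n)}(t)\ \text{ or }\ x\ge c^{(n)}(t).
\]
They satisfy $b^{(n)}(T_n)=c^{(n)}(T_n)=K$ and
\[
b^{(n-1)}\le b^{(n)}<K<c^{(n)}\le c^{(n-1)}\qquad\text{on }[0,T_n).
\]
Their modulus of continuity is $O(\sqrt{\eps\ln(1/\eps)})$. The successive entry
times of Lemma~\ref{lem:red} are optimal.

\item[(ii)] The function $V^{(n)}$ is continuous and has rate
$rK\sum_{j=0}^{n-1}e^{-rj\delta}p^{(n)}_j(t,x,0)$. In particular
\begin{equation}\label{eq:EEP}
V^{(n)}(t,x)=Q_{T_n-t}G^{(n)}(t,x)
+rK\sum_{j=0}^{n-1}\int_0^{T_n-t}e^{-r(u+j\delta)}p^{(n)}_j(t,x,u)\,du .
\end{equation}

\item[(iii)] For a candidate $(\beta,\gamma)$ on $[0,T_n]$, let $\Phi_{\beta,\gamma}$ be the
right side of \eqref{eq:EEP} with $b^{(n)}$ and $D^{(n)}$ replaced by $\beta$ and
$\tilde D$, the boundaries of lower index being unchanged. Then $(b^{(n)},c^{(n)})$ is
the only candidate such that, for all $t\in[0,T_n]$,
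\[
G^{(n)}(t,\beta(t))=\Phi_{\beta,\gamma}(t,\beta(t)),\qquad
G^{(n)}(t,\gamma(t))=\Phi_{\beta,\gamma}(t,\gamma(t)).
\]

\item[(iv)] For $t<T_n$ the derivative $V^{(n)}_x$ exists and is continuous, and it
equals $G^{(n)}_x$ on both boundaries. In $C^{(n)}$ the function $V^{(n)}$ is $C^{1,2}$
and $\cL V^{(n)}=0$. For $t<T_n$ and $x\ne K$ the function $G^{(n)}$ is $C^{1,2}$ and
\[
\cL G^{(n)}=-rK\Big(\ind{x<K}+\sum_{j=0}^{n-2}e^{-r(j+1)\delta}p^{(n-1)}_j(t,x,\delta)\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Section~\ref{sec:one} applies to every right.}
Assumption~\ref{ass} holds for $R^{(1)}=0$ with $h^{(1)}:=0$. Suppose that it holds for
$R^{(n)}$ with rate $h^{(n)}$ and horizon $T_n$, together with \eqref{eq:pos} if $n\ge2$.
Lemmas~\ref{lem:red} and \ref{lem:shape} provide the boundaries. By
Proposition~\ref{prop:eep} and (F2), the functions $V^{(n)}$ and $R^{(n+1)}$ have the
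respective rates
\begin{equation}\label{eq:rec}
k^{(n)}:=rK\ind{x\le b^{(n)}}+h^{(n)}1_{D^{(n)}},\qquad h^{(n+1)}:=Q_\delta k^{(n)} .
\end{equation}
The function $k^{(n)}$ is bounded, nonnegative and increasing in $t$, hence so is
$h^{(n+1)}$. By Proposition~\ref{prop:bdry}, $k^{(n)}$ is continuous outside at most
two graphs, so $h^{(n+1)}$ is continuous by (F3). Condition \eqref{eq:pos} holds for
$h^{(n+1)}$ with $a(t)=b^{(n)}(t+\delta)>0$. This closes the induction and proves (i),
except for the ordering in $n$.

\emph{Step 2: ordering.} Suppose $h^{(n)}\ge h^{(n-1)}$ for $t\le T_n$, as is the case
for $n=2$. Problem \eqref{eq:U} then has a higher cost and a shorter horizon for $n$
than for $n-1$. Hence $D^{(n-1)}\cap\{t\le T_n\}\subset D^{(n)}$, which is the required
ordering. By \eqref{eq:rec} it follows that $k^{(n)}\ge k^{(n-1)}$ for $t\le T_n$, and so
$h^{(n+1)}\ge h^{(n)}$ for $t\le T_{n+1}$.

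\emph{Step 3: the formula and the equations.} Iterating \eqref{eq:rec} and using the
Markov property, we find
\begin{equation}\label{eq:kp}
Q_uk^{(n)}(t,x)=rK\sum_{j=0}^{n-1}e^{-r(u+j\delta)}p^{(n)}_j(t,x,u).
\end{equation}
The case $u=0$ identifies the rate in (ii), and \eqref{eq:rate} with $s=T_n-t$ gives
\eqref{eq:EEP}. The same computation with $\tilde k$ in place of $k^{(n)}$ shows that
$\Phi_{\beta,\gamma}$ is the function $\tilde V$ of \eqref{eq:Vt}. Thus (iii) is
Proposition~\ref{prop:uniq}. Part (iv) is proved in the Appendix.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
We differentiate the EEP formula. For $u>0$ let
\[
\kappa(u,x,y):=\frac{e^{-ru-\xi^2/2}}{y\sigma\sqrt{2\pi u}},\qquad
\xi:=\frac{\ln(y/x)-(r-\sigma^2/2)u}{\sigma\sqrt u},
\]
be the kernel of $Q_u$, and let $\kappa:=0$ for $u\le0$. Away from the pole $u=0$,
$y=x$, the kernel is smooth and $\cL$ annihilates $(t,x)\mapsto\kappa(s-t,x,y)$. For
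$(u,x)$ in a compact set, and at a fixed distance from the pole, each of its
derivatives in $(u,x)$ is bounded by $Ly^{-1}e^{-(\ln y)^2/L}$ for some $L$. For every
$n\ge1$, Proposition~\ref{prop:eep} gives
\begin{equation}\label{eq:ker}
V^{(n)}(t,x)=\int_0^\infty\!\kappa(T_n-t,x,y)\,G^{(n)}(T_n,y)\,dy
+\int_t^{T_n}\!\!\int_0^\infty\!\kappa(s-t,x,y)\,k^{(n)}(s,y)\,dy\,ds .
\end{equation}

Since $\kappa_x=\kappa\,\xi/(\sigma x\sqrt u)$, we have
$\int_0^\infty|\kappa_x|\,dy\le1/(\sigma x\sqrt u)$, which is integrable at $u=0$. Also
$k^{(n)}$ is bounded, and continuous outside at most two graphs. By dominated
convergence $V^{(n)}_x$ exists and is continuous for $t<T_n$.

Near a point of $C^{(n)}$ the function $k^{(n)}$ vanishes. The integrals in
\eqref{eq:ker} then stay away from the pole and may be differentiated any number of
times. So $V^{(n)}$ is smooth in $C^{(n)}$ and $\cL V^{(n)}=0$ there.

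Applying $Q_\delta$ to \eqref{eq:ker} shows that $R^{(n+1)}(t,x)$ is given by the same
expression, with the time integral taken over $[t+\delta,T_n]$. Now $s-t\ge\delta$, so
the inner integral and its derivatives in $(t,x)$ are continuous in $(s,t,x)$. By
Leibniz's rule $R^{(n+1)}$ is $C^{1,2}$ for $t<T_{n+1}$ and
$\cL R^{(n+1)}=-Q_\delta k^{(n)}$. Together with \eqref{eq:kp} and
$\cL g=-rK\ind{x<K}$ for $x\ne K$, this proves the statement on $G^{(n)}$.

Finally, for $t<T_n$ the function $(V^{(n)}-G^{(n)})(t,\cdot)$ is nonnegative, is
differentiable away from $K$, and vanishes at $b^{(n)}(t)$ and $c^{(n)}(t)$. Its
derivative therefore vanishes at these two points.
\end{proof}

\end{document}
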